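# DRMC: Beyond the One-Half Guarantee for Motif Conductance Based Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph clustering looks for a vertex set that separates few occurrences of a small pattern, called a motif, and motif conductance is its standard objective. Lin, Jia, Wang, Zhao and Li (2024) state the motif-independent guarantee $\frac12+\frac12\phi^*$, where $\phi^*$ is the optimal motif conductance. This is a $\frac12$-approximation of $1-\phi^*$. We propose a **D**ilate-and-**R**ound **M**otif **C**onductance algorithm, *DRMC*. In randomized time polynomial in the size of the list of motif instances, it achieves $\frac14+\frac34\phi^*$ for every motif, and $0.136+0.864\,\phi^*$ for edges, triangles and all other three-vertex motifs. The main step turns a semidefinite solution of arbitrarily small volume into either an actual cluster or a balanced semidefinite solution, with arbitrarily small loss. We also prove that the ratio $0.914$ is unattainable, already for edges, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

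## 1 Introduction

Graph clustering asks for groups of vertices that are well connected inside and weakly connected to the rest. In many networks the meaningful unit of connection is a small subgraph, such as a triangle. Benson, Gleich and Leskovec [4] therefore measure a cluster $S$ by its *motif conductance* $\phi(S)\in[0,1]$, which compares the number of motif instances cut by $S$ with the motif volume of $S$.

Minimizing $\phi$ is NP-hard. Spectral and semidefinite methods give strong guarantees when the optimum $\phi^*$ is close to zero [4, 5, 11], but say little when it is a moderate constant. The main theorem of Lin et al. [9] addresses the whole range. It states that their peeling algorithm PSMC satisfies
$$\phi(S)\le(1-\alpha)+\alpha\phi^*,\qquad\text{that is,}\qquad 1-\phi(S)\ge\alpha(1-\phi^*),\tag{1}$$
with $\alpha=\frac12$ for every motif. We call $\alpha$ the *ratio*.

Much better ratios are known for bisection problems [2, 16]. Those algorithms do not apply directly, because an optimal cluster may occupy a vanishing fraction of the graph, and their rounding errors are then far larger than its volume. We overcome this by enlarging the semidefinite solution before rounding it. Our contributions are as follows.

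**A Better Motif-Independent Guarantee.** DRMC has ratio $\frac34$ for every motif and $0.864$ for motifs with at most three vertices (Theorem 2). No assumption is made on degrees or on the size of the optimal cluster.

**An Almost Lossless Balancing Step.** We dilate the semidefinite solution until it has half of the total volume. If this harms its conductance, then the intersection of the old and new solutions is strictly better than the old one, and we restart from it (Lemmas 4 and 5).

**A Limit on Further Improvement.** Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for the edge motif lies between $0.864$ and $0.914$ (Theorem 4).

These results concern approximation quality. DRMC is polynomial but has very large constants, and it does not match the speed of peeling.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $G(V,E)$ be a graph and $\mathbb M$ a motif with $k\ge2$ vertices. As in [9], an *instance* is a $k$-subset of $V$ that induces a copy of $\mathbb M$. Let $N\ge1$ be the number of instances, and let $\mathbb M(v)$ count those containing $v$. We discard vertices with $\mathbb M(v)=0$, so $n=|V|\le kN$. Put
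$$\pi_v=\frac{\mathbb M(v)}{kN}\le\frac1k,\qquad \pi(S)=\sum_{v\in S}\pi_v,\qquad m(S)=\min\{\pi(S),1-\pi(S)\}.$$

**Definition 1 (Motif conductance).** Let $\mathrm{cut}(S)$ count the instances that meet both $S$ and $V\setminus S$. For $\emptyset\ne S\ne V$,
$$\phi(S)=\frac{\mathrm{cut}(S)}{kN\,m(S)}\le\min\Big\{1,\frac1{k\,m(S)}\Big\}.\tag{2}$$

**Problem Statement.** Fix a minimizer $S^*$ of $\phi$ with $\pi(S^*)\le\frac12$, and write $\phi^*=\phi(S^*)$. We seek a set satisfying (1) with $\alpha$ as large as possible.

We write $\mathbb E_{uv}$ and $\Pr_{uv}$ for a uniform ordered pair of distinct vertices in a uniform instance. Both $u$ and $v$ have law $\pi$. Define
$$c(S)=\Pr_{uv}[u\in S,\ v\notin S],\qquad \psi(S)=\frac{c(S)}{\pi(S)},\qquad b_k=\frac{\lfloor k^2/4\rfloor}{k-1}.$$
The following comparison is standard.

**Lemma 1.** If $0<\pi(S)\le\frac12$, then $\phi(S)\le\psi(S)\le b_k\phi(S)$. For every $S$, $\mathrm{cut}(S)/(kN)\le c(S)$.

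*Proof.* An instance with $j$ vertices in $S$ contributes $j(k-j)/(k-1)$ to $kN\,c(S)$. This is $0$ if the instance is not cut, and lies in $[1,b_k]$ otherwise. ∎

### 2.2 Existing Solutions and Their Shortcomings

**Table 1.** Guarantees for motif conductance.

| Method | Bound on $\phi(S)$ | Motifs |
|---|---|---|
| Spectral clustering [4] | $2\sqrt{\phi^*}$ | $k\le3$ |
| Hypergraph Laplacian [5] | $O(\sqrt{\phi^*\log k})$ | all |
| Hypergraph expansion [11] | $O(\sqrt{\log n})\,\phi^*$ | all |
| PSMC, as stated in [9] | $0.5+0.5\,\phi^*$ | all |
| **DRMC** | $0.25+0.75\,\phi^*$ | all |
| **DRMC** | $0.136+0.864\,\phi^*$ | $k\le3$ |

**Discussions.** The first three bounds are preferable when $\phi^*$ is very small, and those algorithms can be run alongside ours. They help little with (1). The spectral bound reaches $\frac12$, roughly the quality of a random cut, already at $\phi^*=\frac1{16}$. The better of these two methods therefore certifies a ratio of at most $\frac8{15}$.

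The proof in [9] also has a gap. It analyzes one set of the peeling sequence without ensuring that this set has at most half of the volume. For the edge motif on the disjoint union of $K_2$ and $K_4$, all vertices are initially tied. If a vertex of $K_2$ is deleted first, PSMC returns conductance $\frac23$, although $\phi^*=0$. We do not use that theorem.

Our algorithm uses the following computer-assisted inequality of Austrin, Benabbas and Georgiou. Here $\Phi$ is the standard normal distribution function.

**Theorem 1 ([2, Theorem 7.2]).** Let $\mu_1,\mu_2,\rho$ be the moments $\mathbb Ex_1,\mathbb Ex_2,\mathbb Ex_1x_2$ of a distribution on $\{\pm1\}^2$, each of absolute value at most $1-10^{-5}$. Let $g_1,g_2$ be jointly standard Gaussian with correlation
$$\frac{\rho-\mu_1\mu_2}{\sqrt{(1-\mu_1^2)(1-\mu_2^2)}}.$$
Set $y_i=1$ if $g_i\le\Phi^{-1}\big(\frac{1+0.86451\mu_i}2\big)$, and $y_i=-1$ otherwise. Then $\Pr[y_1\ne y_2]\ge0.87362\,\frac{1-\rho}2$.

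Negating the second variable gives the form we need:
$$\Pr[y_1=y_2]\ge0.87362\,\frac{1+\rho}2.\tag{3}$$

## 3 DRMC: The Proposed Solution

We first describe the algorithm, then analyze its three stages, and finally prove its guarantee. Throughout this section, $\varepsilon>0$ is a sufficiently small absolute constant, and $O(\cdot)$ hides absolute constants independent of $\varepsilon$. Put
$$\eta=\varepsilon^3/4,\qquad \delta=\varepsilon^4(\eta/2)^{1/\eta},\qquad \gamma=0.8645.$$
A vertex is *heavy* if $\pi_v>\varepsilon^2$ and *light* otherwise. These two sets are denoted by $H$ and $L$.

### 3.1 The DRMC Algorithm

**Definition 2 (Fractional cluster).** A fractional cluster $X=(p,P)$ consists of $p\in[0,1]^V$ and a symmetric matrix $P$ such that
$$P_{vv}=p_v,\qquad 0\le P_{uv}\le\min\{p_u,p_v\},\qquad C:=P-pp^{\top}\succeq0.$$
Its volume, cut and global correlation are
$$\mathrm{vol}(X)=\sum_v\pi_vp_v,\qquad c(X)=\mathbb E_{uv}[p_u-P_{uv}],\qquad \kappa(X)=\sum_{u,v}\pi_u\pi_v|C_{uv}|.$$
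We put $\psi(X)=c(X)/\mathrm{vol}(X)\in[0,1]$. We call $X$ *anchored* if $p_v\in\{0,1\}$ for every $v\in H$.

A set $S$ corresponds to $(\mathbf 1_S,\mathbf 1_S\mathbf 1_S^\top)$. By the Schur complement, the fractional clusters form the feasible region of a semidefinite program.

**Definition 3 (Dilation and intersection).** For $\lambda\ge1$ let $t_v=1+(\lambda-1)p_v$. The *dilation* $X^\lambda$ is given by
$$p^\lambda_v=\frac{\lambda p_v}{t_v},\qquad P^\lambda_{uv}=\frac{\lambda\,(P_{uv}+(\lambda-1)p_up_v)}{t_ut_v}.$$
The *intersection* $X\wedge X^\lambda$ is the entrywise product $(p\circ p^\lambda,\ P\circ P^\lambda)$.

Dilation multiplies the odds $p_v/(1-p_v)$ by $\lambda$. Geometrically, it is a conformal map of the sphere containing the semidefinite vectors.

In *Stage 1*, DRMC finds a fractional cluster as good as $S^*$ whose correlation is small relative to its volume. In *Stage 2*, it balances this cluster. In *Stage 3*, it rounds the result.

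**Algorithm 1 (DRMC).**

1. List the instances. If $k\ge9$, return the set of Lemma 2(a). Otherwise, if $N<\varepsilon^{-17}$, solve the problem by exhaustive search.
2. Record the set of Lemma 2(b).
3. *(Stage 1)* Compute the list of Lemma 3. Run Steps 4 and 5 for each $X$ in it.
4. *(Stage 2)* Repeat the following.
   - (a) If $\mathrm{vol}(X)\ge\frac{1-\varepsilon}2$, stop with $Y=X$.
   - (b) Let $\tau$ be the least $t\ge0$ with $\pi(\{v:p_v>t\})\le\frac12$. If $\tau\le\varepsilon\,\mathrm{vol}(X)$, record all nonempty sets $\{v:p_v>t\}$ with $t\ge\tau$, and stop.
   - (c) Find $\lambda\in[1,\frac1{\varepsilon\tau}]$ with $\mathrm{vol}(X^\lambda)\in[\frac{1-\varepsilon}2,\frac12]$. If $\psi(X^\lambda)\le\psi(X)+\varepsilon$, stop with $Y=X^\lambda$.
   - (d) Replace $X$ by $X\wedge X^\lambda$.
5. *(Stage 3)* If Step 4 produced $Y$, record $\lceil n/\varepsilon\rceil$ samples from each of the two roundings in Section 3.4.
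6. Return the recorded nonempty proper set of least motif conductance.

The next lemma supplies the elementary candidates and bounds $\phi^*$ away from $1$.

**Lemma 2.**

(a) A set with $\phi\le2/(k-1)$ can be found greedily.

(b) If $k\le8$ and $N\ge\varepsilon^{-17}$, then at most $\varepsilon N$ instances lie inside $H$, and a set with $\phi\le2/k+O(\varepsilon)$ can be found greedily.

(c) If $k=2$ and $N\ge32$, then $\phi^*=1$ or $\phi^*\le\frac{31}{32}$.

*Proof.* (a) Since $\pi_v\le1/k$, some prefix of any vertex order has volume within $\frac1{2k}$ of $\frac12$. Apply (2).

(b) At most $|H|^k\le\varepsilon^{-16}\le\varepsilon N$ instances lie inside $H$. Hence $\pi(L)\ge(1-\varepsilon)/k$. Add heavy vertices as long as the volume stays at most $\frac12$. Either all are taken, or the volume exceeds $\frac12-\frac1k$. Adding light vertices one at a time then brings the volume within $\varepsilon$ of $\frac12$. Apply (2).

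(c) The instances form a simple graph with $N$ edges. A star has $\phi^*=1$, so assume the graph is not a star. Let $h$ have the maximum degree $d$.

- Suppose $d\le0.4N$. Then $\sum_v\pi_v^2\le0.2$. A uniformly random $S$ has $\mathbb E\,\mathrm{cut}(S)/(2N)=\frac14$ and $\mathbb E\,m(S)\ge(1-\sqrt{0.2})/2$. Thus $\phi^*<0.91$.
- Suppose $d\ge0.75N$. Let $S$ consist of the endpoints of the $N-d\ge1$ edges avoiding $h$. At most $|S|\le2(N-d)$ edges leave $S$. Its degree sum is therefore at most $4(N-d)\le N$, and $\phi(S)\le\frac12$.
- Otherwise, the neighbors of $h$ have degree sum below $1.6N$, so more than $0.2N$ of them have degree at most $8$. Take $h$ and $\lfloor N/32\rfloor$ of these. This set has degree sum at most $N$ and spans at least $N/64$ edges. Hence $\phi^*\le\frac{31}{32}$. ∎

### 3.2 Finding a Weakly Correlated Fractional Cluster

**Lemma 3.** In polynomial time one can list anchored fractional clusters $X$, each with $0<\mathrm{vol}(X)\le\frac12$ and $\kappa(X)\le\delta\,\mathrm{vol}(X)$, such that one of them has $\psi(X)=\psi(S^*)$.

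*Proof.* Enumerate the polynomially many possibilities for $s=\pi(S^*)$, $c(S^*)$ and $S^*\cap H$, and consider the correct one. Let $\mathcal K_0$ be the convex set of fractional clusters satisfying
$$\mathrm{vol}(X)=s,\qquad c(X)=c(S^*),\qquad \sum_{u,v}\pi_u\pi_vP_{uv}=s^2,\qquad p=\mathbf 1_{S^*}\text{ on }H.$$
It contains $S^*$. Since $|C_{uv}|\le P_{uv}+p_up_v$, every member has $\kappa\le2s^2$. If $s\le\delta/2$, any member will do. Otherwise it suffices to find a member with $\kappa\le\delta^2/2$.

Use the norm
$$\|X\|^2=\sum_v\pi_vp_v^2+\sum_{u,v}\pi_u\pi_vP_{uv}^2\le2.$$
Given a convex set $\mathcal K_i\subseteq\mathcal K_0$ containing $S^*$, compute its point $X_i$ of least norm. Suppose that $\kappa(X_i)>\delta^2/2$.

The kernel $C$ of $X_i$ defines a positive semidefinite operator on $L^2(\pi)$. Its trace is at most $\frac14$, and its squared Hilbert–Schmidt norm is at least $\kappa(X_i)^2>\delta^4/4$. It therefore has a unit eigenfunction $h$ with eigenvalue at least $\delta^4$. For any fractional cluster $X$, put
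$$q(X)=\sum_{u,v}\pi_u\pi_vh_uh_vP_{uv}-\langle h,p\rangle_\pi^2.$$
Then $q(X_i)\ge\delta^4$, and $q$ is $3$-Lipschitz by Cauchy–Schwarz.

Branch over $O(\delta^{-2})$ values $a\in[-1,1]$, one of which is within $\delta^2/2$ of $\langle h,\mathbf 1_{S^*}\rangle_\pi$. Obtain $\mathcal K_{i+1}$ by adding the constraint
$$q(X)+(\langle h,p\rangle_\pi-a)^2\le\delta^4/4.$$
This constraint is linear in $(p,P)$, and $S^*$ satisfies it on the correct branch. It forces $\|X_{i+1}-X_i\|\ge\delta^4/4$. As $X_i$ has least norm in the convex set $\mathcal K_i$,
$$\|X_{i+1}\|^2\ge\|X_i\|^2+\|X_{i+1}-X_i\|^2\ge\|X_i\|^2+\delta^8/16.$$
Every branch thus ends within $32\delta^{-8}$ steps, and the search tree has constant size. Infeasible branches are discarded, and the correct branch yields the required cluster. ∎

### 3.3 Balancing by Dilation

**Lemma 4 (Uncrossing).** Let $X$ be a fractional cluster, $\lambda\ge1$ and $Z=X\wedge X^\lambda$. Then $X^\lambda$ and $Z$ are fractional clusters, anchored if $X$ is, and
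$$\mathrm{vol}(X^\lambda)+(\lambda-1)\mathrm{vol}(Z)=\lambda\,\mathrm{vol}(X),\tag{4}$$
$$c(X^\lambda)+(\lambda-1)c(Z)\le\lambda\,c(X),\tag{5}$$
$$\kappa(X^\lambda)\le\lambda\kappa(X),\qquad\kappa(Z)\le2\kappa(X).\tag{6}$$

*Proof.* Write $a_{uv}=p_u-P_{uv}\ge0$, and use superscripts for the corresponding quantities of $X^\lambda$ and $Z$. Direct substitution gives
$$C^\lambda_{uv}=\frac{\lambda C_{uv}}{t_ut_v},\qquad a^\lambda_{uv}=\frac{\lambda a_{uv}}{t_ut_v},\qquad C^Z=C\circ P^\lambda+(pp^\top)\circ C^\lambda.$$
Hence $C^\lambda\succeq0$, and $C^Z\succeq0$ by the Schur product theorem. Also $P^\lambda_{vv}=p^\lambda_v\in[0,1]$, $P^\lambda_{uv}\ge0$ and $a^\lambda_{uv}\ge0$. These entrywise conditions pass to products. Both operations fix the values $p_v\in\{0,1\}$.

Since $t_v\ge1$ and $\lambda p_up_v/(t_ut_v)\le p_u^\lambda\le1$, the formulas above give (6). Identity (4) follows from $p_v^\lambda+(\lambda-1)p_vp_v^\lambda=t_vp_v^\lambda=\lambda p_v$.

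For (5), use $P_{uv}\le p_v$ to obtain
$$a^Z_{uv}=a_{uv}p_u^\lambda+P_{uv}a^\lambda_{uv}=a^\lambda_{uv}(p_ut_v+P_{uv})\le a^\lambda_{uv}(p_ut_v+p_v).$$
Because $(\lambda-1)(p_ut_v+p_v)=t_ut_v-1$, this gives
$$a^\lambda_{uv}+(\lambda-1)a^Z_{uv}\le t_ut_v\,a^\lambda_{uv}=\lambda a_{uv}.$$
Averaging over $(u,v)$ proves (5). ∎

**Lemma 5 (Balancing).** Start Step 4 from a cluster $X_0$ listed by Lemma 3. After at most $1/\eta$ replacements, one of the following happens.

1. It records a set $S$ with $\phi(S)\le\psi(X_0)/(1-\varepsilon)$.
2. It produces an anchored $Y$ with
$$\tfrac{1-\varepsilon}2\le\mathrm{vol}(Y)\le\tfrac12,\qquad\psi(Y)\le\psi(X_0)+\varepsilon,\qquad\kappa(Y)\le\varepsilon^2.$$

*Proof.* Consider an iteration that passes Step 4(a), with current cluster $X$.

Suppose that $\tau\le\varepsilon\,\mathrm{vol}(X)$. For $t\ge\tau$, the sets $S_t=\{v:p_v>t\}$ have volume at most $\frac12$. They satisfy
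$$\int_\tau^1c(S_t)\,dt\le\mathbb E_{uv}(p_u-p_v)_+\le c(X),\qquad\int_\tau^1\pi(S_t)\,dt\ge\mathrm{vol}(X)-\tau\ge(1-\varepsilon)\mathrm{vol}(X).$$
So some nonempty $S_t$ has $\phi(S_t)\le\psi(S_t)\le\psi(X)/(1-\varepsilon)$.

Otherwise $\tau>0$, and more than half of the volume has $p_v\ge\tau$. At $\lambda=1/(\varepsilon\tau)$, each such vertex has
$$p_v^\lambda\ge\frac{\lambda p_v}{1+\lambda p_v}\ge1-\varepsilon.$$
The volume of $X^\lambda$ is continuous and nondecreasing in $\lambda$, so bisection finds the value required in Step 4(c). This value satisfies
$$\lambda\,\mathrm{vol}(X)\le\varepsilon^{-2}.\tag{7}$$

Now suppose that Step 4(d) is reached, and let $Z=X\wedge X^\lambda$. Put $F(\cdot)=c(\cdot)-\psi(X)\,\mathrm{vol}(\cdot)$. Then $F(X)=0$ and $F(X^\lambda)>\varepsilon\,\mathrm{vol}(X^\lambda)\ge\varepsilon/4$. By (4), (5) and (7),
$$F(Z)\le-\frac{\varepsilon}{4\lambda}\le-\eta\,\mathrm{vol}(X).$$
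Since $F(Z)\ge-\mathrm{vol}(Z)$, we get $\mathrm{vol}(Z)\ge\eta\,\mathrm{vol}(X)$. Since $\mathrm{vol}(Z)\le\mathrm{vol}(X)$, we also get $\psi(Z)\le\psi(X)-\eta$.

There are therefore at most $1/\eta$ replacements. By (6), each multiplies $\kappa/\mathrm{vol}$ by at most $2/\eta$. The choice of $\delta$ ensures that $\kappa(X)\le\varepsilon^4\mathrm{vol}(X)$ throughout. If we stop in Step 4(a), outcome 2 follows at once. If we stop in Step 4(c), it follows from (6) and (7). ∎

**Implications of Lemmas 3 and 5.** However small $S^*$ is, we obtain either a set or a nearly balanced, weakly correlated fractional cluster of value at most $\psi(S^*)+O(\varepsilon)$. In the second case, the rounding methods developed for bisection become applicable.

### 3.4 Rounding a Balanced Fractional Cluster

Let $Y=(p,P)$ be as in outcome 2 of Lemma 5, and put $\mu_v=2p_v-1$. Both roundings place a heavy vertex in $S$ exactly when $p_v=1$.

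**Gaussian rounding.** Let $\theta=\gamma/0.86451<1-10^{-5}$. The matrix $4\theta^2C+(1-\theta^2)I$ is positive definite, with diagonal entries $1-\theta^2\mu_v^2$. Sample a centered Gaussian vector with this covariance, and scale its coordinates to standard Gaussians $g_v$. Place a light vertex $v$ in $S$ when $g_v\le\Phi^{-1}\big(\frac{1+\gamma\mu_v}2\big)$.

**Independent rounding.** Place each light vertex in $S$ independently with probability $\beta=\sum_{v\in L}\pi_vp_v/\pi(L)$.

Define the *value* of a rounding as
$$\mathrm{val}=\frac{\mathbb E\,\mathrm{cut}(S)}{kN\,\mathbb E\,m(S)}\le1.$$
Set $\sigma_v=\mu_v\in\{\pm1\}$ on $H$ and $\sigma_v=0$ on $L$, and let $B=\frac12\mathbb E_{uv}|\sigma_u+\sigma_v|\in[0,1]$.

**Lemma 6.** Gaussian rounding has value at most
$$\frac{1-\gamma+\gamma\psi(Y)-(1-\gamma)B}{1-(1-\gamma)B}+O(\varepsilon).\tag{8}$$
Independent rounding has value at most $\frac2k(1-U)+O(\varepsilon)$, where $U$ is its expected fraction of uncut instances. For either rounding, a sample has $\phi(S)\le\mathrm{val}+3\varepsilon$ with probability at least $\varepsilon$.

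*Proof.* Put $d_{uv}=p_u+p_v-2P_{uv}$. We claim that Gaussian rounding separates distinct vertices $u,v$ with probability
$$D_{uv}\le\gamma d_{uv}+(1-\gamma)\Big(1-\frac{|\sigma_u+\sigma_v|}2\Big).\tag{9}$$
If $u$ is heavy, then $C_{uu}=0$ and hence $C_{uv}=0$. Thus $D_{uv}=d_{uv}\in\{0,1\}$ when $v$ is heavy, and $D_{uv}=\gamma d_{uv}+(1-\gamma)/2$ when $v$ is light. Both agree with (9). For two light vertices there are two cases.

- Suppose $1-p_u-p_v+P_{uv}\ge0$. Then $\mu_u$, $\mu_v$ and $\rho=1-2d_{uv}=\mu_u\mu_v+4C_{uv}$ are the moments of a distribution on $\{\pm1\}^2$. So are $\theta\mu_u,\theta\mu_v,\theta^2\rho$, as independent sign flips show. Applying (3) to the latter gives
$$1-D_{uv}\ge0.87362\,\frac{1+\theta^2\rho}2\ge0.87362\,\theta^2(1-d_{uv})\ge\gamma(1-d_{uv}).$$
- Otherwise $d_{uv}>2-p_u-p_v$, and
$$D_{uv}\le\Pr[u\notin S]+\Pr[v\notin S]=1-\gamma+\gamma(2-p_u-p_v)\le1-\gamma+\gamma d_{uv}.$$

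This proves (9). Since $\mathbb E_{uv}d_{uv}=2c(Y)\le\psi(Y)$, Lemma 1 gives
$$\frac{2\,\mathbb E\,\mathrm{cut}(S)}{kN}\le\mathbb E_{uv}D_{uv}\le\gamma\psi(Y)+(1-\gamma)(1-B).$$

For the denominator, observe that
$$\mathbb E[2\pi(S)-1]=\gamma(2\,\mathrm{vol}(Y)-1)+(1-\gamma)\sum_v\pi_v\sigma_v.$$
This has absolute value at most $\varepsilon+(1-\gamma)B$. By the Hermite expansion, threshold indicators of two Gaussians with correlation $r$ have covariance at most $|r|/4$. Therefore
$$\operatorname{Var}\pi(S)\le\frac14\sum_{v\in L}\pi_v^2+\frac{\kappa(Y)}{1-\theta^2}=O(\varepsilon^2).$$
It follows that $2\,\mathbb E\,m(S)\ge1-(1-\gamma)B-O(\varepsilon)$, which proves (8).

Under independent rounding, $\pi(S)$ has mean $\mathrm{vol}(Y)$ and variance at most $\varepsilon^2/4$. Hence $\mathbb E\,m(S)\ge\frac12-\varepsilon$, which gives its bound.

In both cases $\mathbb E\,m(S)\ge\frac13$. The random variable $\mathrm{cut}(S)/(kN)-(\mathrm{val}+3\varepsilon)m(S)$ is at least $-1$ and has mean at most $-\varepsilon$. It is therefore negative with probability at least $\varepsilon$. ∎

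### 3.5 Accuracy Guarantee

**Theorem 2.** Given the list of instances, Algorithm 1 runs in time polynomial in $kN$. With probability at least $1-e^{-n}$, its output $\hat S$ satisfies
$$\phi(\hat S)\le\frac14+\frac34\phi^*\quad\text{for every motif},\qquad\phi(\hat S)\le0.136+0.864\,\phi^*\quad\text{if }k\le3.$$

*Proof.* For $k\ge9$, the elementary bound of Lemma 2(a) already suffices. Exhaustive search is used only on inputs of constant size. So assume $k\le8$ and $N\ge\varepsilon^{-17}$. The running time follows from Lemmas 3 and 5.

Write
$$x=\phi^*,\qquad T=\tfrac14+\tfrac34x,\qquad\ell=1-\gamma+\gamma b_kx.$$
Consider the listed cluster with $\psi(X_0)=\psi(S^*)\le b_kx$. In outcome 1 of Lemma 5, we record a set with $\phi\le b_kx+O(\varepsilon)$. In outcome 2, with probability at least $1-e^{-n}$, we record a set within $3\varepsilon$ of the better of the two rounding values. The Gaussian value is at most
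$$\frac{\ell-0.1355B}{1-0.1355B}+O(\varepsilon).\tag{10}$$
If $\ell\le1$, both outcomes give $\ell+O(\varepsilon)$. Together with Lemma 2(b), this shows in all cases that
$$\phi(\hat S)\le\min\{\ell,2/k\}+O(\varepsilon).\tag{11}$$

*Case $k\le3$.* Here $b_k=1$, so $\ell=0.136+0.864x-0.0005(1-x)$. If $x=1$, there is nothing to prove. Otherwise Lemma 2(b) and (c) give $x\le\frac{31}{32}$, so the last term absorbs $O(\varepsilon)$. The resulting bound is also at most $T$.

*Case $5\le k\le8$.* The difference $\ell-T$ increases with $x$, while $2/k-T$ decreases. In (11), use $\ell$ for $x\le x_0$ and $2/k$ for $x\ge x_0$, with $x_0$ as follows.

| $k$ | $b_k$ | $x_0$ | $\ell$ at $x_0$ | $2/k$ | $T$ at $x_0$ |
|---|---|---|---|---|---|
| 5 | $3/2$ | $0.203$ | $<0.399$ | $0.4$ | $0.40225$ |
| 6 | $9/5$ | $0.12$ | $<0.323$ | $<0.334$ | $0.34$ |
| 7, 8 | $\le16/7$ | $0.06$ | $<0.255$ | $<0.286$ | $0.295$ |

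The margin is always at least $0.002$.

*Case $k=4$.* If $x\ge0.334$, then $2/k\le T-0.0005$ and (11) suffices. Assume $x<0.334$. Outcome 1 gives $\frac43x+O(\varepsilon)\le T$, so consider outcome 2.

Suppose first that $x\le0.284+0.168B$. Using $1-T\ge0.4995$, we get
$$(\ell-0.1355B)-T(1-0.1355B)\le0.40267x-0.1145-0.06768B\le-10^{-4}.$$
So (10) is at most $T-10^{-4}+O(\varepsilon)$.

Otherwise $T>0.463+0.126B$. We will show that
$$U+0.252B\ge0.0743.\tag{12}$$
Then $(1-U)/2\le T-10^{-4}$, and independent rounding succeeds.

Inequality (12) is immediate if $B\ge0.295$, so let $B<0.295$. Write $U$ and $B$ as averages of their values $U_e$ and $B_e$ on single instances $e$. Let $H_\pm=\{v:\sigma_v=\pm1\}$. Up to exchanging the signs, $B_e$ is as follows.

| Numbers of vertices of $e$ in $H_+$ and $H_-$ | $(h,0)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ | $(3,1)$ |
|---|---|---|---|---|---|
| $B_e$ | $h/4$ | $1/3$ | $5/12$ | $1/3$ | $1/2$ |

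Unless $e\subseteq H$, each of the two numbers is at most $4.8B_e$. By Lemma 2(b), $\pi(H_\pm)\le1.2B+\varepsilon\le0.354+\varepsilon$. Consequently
$$\beta=\frac{\mathrm{vol}(Y)-\pi(H_+)}{\pi(L)}\ge\frac{(1-\varepsilon)/2-\pi(H_+)}{1-\pi(H_+)}\ge0.225.$$
In the same way, $1-\beta\ge0.225$. We now check (12) for each instance.

- If $e$ has no heavy vertex, then $U_e=\beta^4+(1-\beta)^4\ge\frac18$.
- If $e$ has heavy vertices of exactly one sign, then $U_e+0.252B_e\ge0.225^3+0.063>0.0743$.
- If both signs occur, then $0.252B_e\ge0.084$.

This proves (12). Every case has a fixed positive margin, so one sufficiently small $\varepsilon$ serves all motifs. ∎

**Numerical precision.** As usual, we have treated semidefinite programs, eigenvectors and Gaussian samples as exact. Exponentially small errors are harmless. Mixing in a tiny multiple of the fractional cluster that includes light vertices by independent fair coins restores Definition 2, and the margins above absorb the remaining changes.

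## 4 Limits of Approximation

In this section the motif is an edge, and the notation is independent of Section 3. Inner products and norms use the uniform probability measure.

**Small-Set Expansion Hypothesis ([14]).** For every $\eta>0$ there is $\delta>0$ such that, given a regular graph on a set $\Omega$ with random-walk operator $W$, it is NP-hard to distinguish the following cases.

- YES: some set $S$ of measure $\delta$ has $\langle\mathbf 1_S,W\mathbf 1_S\rangle\ge(1-\eta)\delta$.
- NO: every set $S$ of measure $\delta$ has $\langle\mathbf 1_S,W\mathbf 1_S\rangle\le\eta\delta$.

Here $\delta|\Omega|$ is an integer, which we may assume is large. Averaging over $S$ shows that NO instances require $\delta\le2\eta$, so we assume this too.

Let $r=0.79$. Let $J(a,b)=\Pr[g_1\le\Phi^{-1}(a),\ g_2\le\Phi^{-1}(b)]$ for standard Gaussians with correlation $r$. We use the standard facts that $J(a,b)\ge ab$, that $\nu\mapsto J(\nu,\nu)$ is convex, and that
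$$2J(\tfrac12,\tfrac12)=1-\frac{\arccos r}{\pi}<0.79.\tag{13}$$

**Theorem 3 ([6, Claims 3.5–3.7], building on [12]).** For each $\xi>0$ there is $C_\xi$ with the following property. If $X,Y\in[\xi,1-\xi]$ are random variables with correlation in $[-r,r]$, then
$$\mathbb EJ(X,Y)\le J(\mathbb EX,\mathbb EY)+C_\xi\big(\mathbb E|X-\mathbb EX|^3+\mathbb E|Y-\mathbb EY|^3\big).$$

The statement in [6] takes the correlation to be nonnegative. Its Taylor expansion covers both signs, because negating the off-diagonal entries of a $2\times2$ matrix preserves negative semidefiniteness.

**The reduction.** Let $\Pi$ be the averaging operator on $\Omega$, and put $T_a=aI+(1-a)\Pi$. Fix a small $\xi>0$, and let $R$ be the largest integer with $(1-\delta)^R\ge\frac12$. For small $\eta$ we have $\frac12\le R\delta\le1$, and $R\delta\to\ln2$ as $\eta\to0$. Define
$$K=WT_{1-\xi}T_rT_{1-\xi}W,\qquad Q=\mathrm{Sym}\circ K^{\otimes R},$$
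where $\mathrm{Sym}$ averages a function on $\Omega^R$ over all permutations of the coordinates. The two factors of $Q$ commute, so $Q$ is a symmetric stochastic matrix. Below, $o(1)$ denotes an error that becomes arbitrarily small when we choose $\xi$ small, then $\eta$ small, and then $|\Omega|$ large.

**Lemma 7 (Completeness).** In the YES case, some $f:\Omega^R\to\{0,1\}$ has $\mathbb Ef=\frac12-o(1)$ and $\langle f,Qf\rangle/\mathbb Ef\ge2^{r-1}-o(1)$.

*Proof.* Let $f$ indicate the tuples that meet $S$, so $\mathbb Ef=1-(1-\delta)^R$. By Cauchy–Schwarz, $\|W\mathbf 1_S\|^2\ge(1-\eta)^2\delta$. Hence $\langle\mathbf 1_S,K\mathbf 1_S\rangle\ge(r-o(1))\delta$, and
$$\langle f,Qf\rangle=2\,\mathbb Ef-1+\big(1-2\delta+\langle\mathbf 1_S,K\mathbf 1_S\rangle\big)^R\ge2^{r-2}-o(1).\qquad∎$$

**Lemma 8 (Soundness).** In the NO case, every $f:\Omega^R\to[0,1]$ with mean $0<\nu\le\frac12+o(1)$ has $\langle f,Qf\rangle/\nu\le r+o(1)$.

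*Proof.* We may assume that $f$ is symmetric. The nontrivial eigenvalues of $K^{\otimes R}$ lie in $[0,r]$, so $\langle f,Qf\rangle/\nu\le r+\nu$. This handles small $\nu$. For the remaining values, by (13) and convexity, it suffices to prove uniformly in $f$ that
$$\langle f,Qf\rangle\le J(\nu,\nu)+o(1).\tag{14}$$

At a cost of $O(\xi)$ in (14), replace $f$ by $\xi+(1-2\xi)f$. Let $g_0=T_{1-\xi}^{\otimes R}f$ and $g=W^{\otimes R}g_0$. Then $\langle f,Qf\rangle=\mathbb E\,g(A)g(A')$, where the pairs $(A_i,A_i')$ are independent stationary steps of $T_r$. Consider the martingales
$$X_i=\mathbb E[g(A)\mid A_1,\dots,A_i],\qquad X_i'=\mathbb E[g(A')\mid A'_1,\dots,A'_i].$$
Given the joint past, their increments have correlation in $[-r,r]$.

Define random functions on $\Omega$ by
$$h_R=\big[(W^{\otimes(R-1)}\otimes(I-\Pi))g_0\big](A_1,\dots,A_{R-1},\,\cdot\,),\qquad h_i=\mathbb E[h_R\mid A_1,\dots,A_{i-1}].$$
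They form a martingale with $|h_i|\le1$. By symmetry, $X_i-X_{i-1}=(Wh_i)(A_i)$. Symmetry and the Efron–Stein decomposition of $f$ also give
$$\mathbb E\|h_R\|^2\le\frac1R\max_jj(1-\xi)^{2j}\le\frac1{\xi R}.$$

Put $M=\xi^{-2}$. Stop both scalar martingales just before the first step $i$ at which $\|h_i\|^2$, or its counterpart for $A'$, exceeds $M/R$. This decision depends only on the past. By Doob's inequality, it changes the final values with probability at most $2\xi$.

We next bound the third moment of an increment before stopping. Let $|h|\le1$ and $\|h\|^2\le M/R\le2M\delta$, and put $t=\eta^{1/6}$. The sets $E_1=\{|h|>t\}$ and $E_2=\{|Wh|>2t\}$ have measure at most $2M\delta/t^2$. Split each into $O(M/t^2)$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$, so the NO condition gives
$$\langle\mathbf 1_{E_2},W\mathbf 1_{E_1}\rangle=O(M^2t^{-4}\eta\delta).$$
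On $E_2$ we have $W\mathbf 1_{E_1}>t$, because $|Wh|\le t+W\mathbf 1_{E_1}$. Thus $E_2$ has measure $O(M^2t^{-5}\eta\delta)$, and
$$\mathbb E|Wh|^3\le\frac{2tM}R+O(M^2t^{-5}\eta\delta)=O\Big(\frac{M^2\eta^{1/6}}R\Big).$$
Apply Theorem 3 conditionally at each of the $R$ steps of the stopped martingales. This yields
$$\mathbb E\,g(A)g(A')\le\mathbb EJ(X_R,X_R')\le J(\nu,\nu)+O(\xi)+O(C_\xi M^2\eta^{1/6}),$$
which proves (14). ∎

**Theorem 4.** Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no randomized polynomial-time algorithm achieves (1) with $\alpha=0.914$, even for the edge motif on simple unweighted graphs.

*Proof.* Let $D=|\Omega|^R$, and take $D$ copies of each tuple in $\Omega^R$. Join each pair of distinct vertices independently with probability $Q(A,A')$, where $A$ and $A'$ are their tuples. The graph has polynomial size.

By the scalar and matrix Bernstein inequalities [18], with high probability all degrees are $D+O(\sqrt{D\log D})$, and the adjacency matrix is within $O(\sqrt{D\log D})$ in operator norm of $Q\otimes\mathbf 1\mathbf 1^\top$. For a nonempty vertex set $S$, let $f(A)$ be the fraction of copies of $A$ in $S$. Uniformly in $S$, we then have
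$$\pi(S)=(1+o(1))\,\mathbb Ef,\qquad1-\psi(S)=\frac{\langle f,Qf\rangle}{\mathbb Ef}+o(1).$$

Since $2^{-0.21}>0.86453$, Lemma 7 gives $1-\phi^*\ge0.8645$ in the YES case. Lemma 8 gives $1-\phi^*\le0.7901$ in the NO case. As $0.914\cdot0.8645>0.7901$, an algorithm with ratio $0.914$ would distinguish the two. ∎

## 5 Related Work

**Conductance and Higher-order Clustering.** The bound $\frac12+\frac12\phi^*$ was stated for edges in [10] and for motifs in [9]. Multiplicative $O(\sqrt{\log n})$-approximations of $\phi^*$ are due to Arora, Rao and Vazirani [1] for graphs and to Louis and Makarychev [11] for hypergraphs. A recent preprint [13] claims NP-hardness of every constant factor for the closely related uniform sparsest cut problem. That concerns the cut value itself, whereas (1) concerns its complement.

**Rounding under Balance Constraints.** The closest algorithmic work is that of Raghavendra and Tan [16] and Austrin, Benabbas and Georgiou [2]. The use of low global correlation comes from [3, 16], and our Gaussian rounding is the linear-bias rounding of [2], adapted to heavy vertices. Lemma 3 is an energy increment argument in the spirit of Frieze and Kannan [7]. Balancing by a conformal map goes back to Hersch [8] and was used for graphs by Spielman and Teng [17]. Lemma 4 is a continuous analogue of the uncrossing of cuts. To our knowledge, it and Lemma 5 are new.

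**Hardness of Expansion.** Reductions through symmetrized graph powers are due to Raghavendra, Steurer and Tulsiani [14, 15], who obtain Gaussian lower bounds on expansion. Section 4 adapts that approach to get an explicit ratio, using the induction of De, Mossel and Neeman [6].

## 6 Conclusion

DRMC raises the motif-independent ratio from $\frac12$ to $\frac34$, and reaches $0.864$ for motifs with at most three vertices. Its main tool is a dilation step that balances a fractional cluster with almost no loss. Under the assumptions of Theorem 4, the ratio $0.914$ is impossible. It remains open to close these gaps and to obtain comparable guarantees at the speed of peeling.
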